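\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,stmaryrd,cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}

\newcommand{\R}{\mathcal{R}}
\newcommand{\GR}{\mathbb{G}}
\newcommand{\ckt}{\mathsf{ckt}}
\newcommand{\IS}{\mathsf{I}}
\newcommand{\OS}{\mathsf{O}}
\newcommand{\MS}{\mathsf{M}}
\newcommand{\DS}{\mathsf{D}}
\newcommand{\TS}{\mathsf{T}}
\newcommand{\WS}{\mathsf{W}}
\newcommand{\shr}[1]{\llbracket #1\rrbracket}
\newcommand{\Bad}{\mathsf{Bad}}
\newcommand{\acc}{\mathtt{accept}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\Fgen}{\mathcal{F}_{\mathsf{gen}}}
\newcommand{\piF}{\Pi_{\mathsf{4PC}}}
\newcommand{\piSh}{\Pi_{\mathsf{Sh}}}
\newcommand{\piMult}{\Pi_{\mathsf{Mult}}}
\newcommand{\piPair}{\Pi_{\mathsf{Pair}}}
\newcommand{\piSw}{\Pi_{\mathsf{Switch}}}
\newcommand{\piCh}{\Pi_{\mathsf{Check}}}
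\newcommand{\Ptp}{P_{\mathsf{tp}}}
\newcommand{\protobox}[4]{%
\begin{figure}[htb]\centering
\fbox{\begin{minipage}{0.94\linewidth}\small
\textbf{Protocol} #1\par\smallskip #2\end{minipage}}
\caption{#3}\label{#4}\end{figure}}

\begin{document}
\title{Four-Party Computation with Fewer Than Three Ring Elements per Multiplication}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Trident (NDSS 2020) evaluates an arithmetic circuit among four parties, one of them malicious, by sending six ring elements per multiplication gate. Later four-party protocols need five or four, and three-party protocols with distributed zero-knowledge proofs need three. To our knowledge, three is the lowest total previously obtained from symmetric-key cryptography, even against a semi-honest adversary.

We give a four-party protocol over $\mathbb{Z}_{2^\ell}$, for every $\ell\ge1$, that evaluates any circuit with an amortized total of $8/3$ elements per multiplication: $1/3$ offline and $7/3$ online. If the width of the circuit is small compared to its size, or if two instances are evaluated together, the total falls to $5/2$: $1/2$ offline and $2$ online. The protocol guarantees output delivery against one malicious party and assumes only a pseudorandom function.

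The savings come from two devices. A single offline element prepares two multiplications, provided that different pairs of parties evaluate them. Each element spent on moving the computation from the first pair to the second prepares one more multiplication.
\end{abstract}

\section{Introduction}
Machine learning on private data is often outsourced to a few servers that hold the data in secret-shared form. The servers add shared values locally, but they must interact to multiply them. Protocols for secure multiparty computation (MPC) with few parties are therefore compared by the number of ring elements that all parties together send per multiplication gate.

\emph{Our Setting:}
We study four-party computation (4PC) with one malicious corruption, using only symmetric-key cryptography. Gordon et al.~\cite{GRW18} gave a protocol with six elements per multiplication, four of them online. The main theorem of Trident, by Chaudhari, Rachuri and Suresh~\cite{Trident}, lowers the online cost to three with the same total. SWIFT~\cite{SWIFT} and Fantastic Four~\cite{F4} guarantee output delivery (GOD) with six elements. Tetrad~\cite{Tetrad} and Quad~\cite{Quad} need five, and the protocol of Dalskov, Escudero and Nof~\cite{DEN22} needs four.

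The lowest total comes from the three-party setting. The semi-honest protocols of Araki et al.~\cite{AFLNO16} and ASTRA~\cite{ASTRA} send three elements. Distributed zero-knowledge proofs~\cite{BBCGI19} give malicious security, and even GOD~\cite{BGIN19}, at the same amortized cost. Four parties can run these protocols too, so three is the number to beat. In the works above, a fourth party makes it simpler to detect cheating but does not lower this number. We show that it can.

Stronger assumptions allow less communication, for example through fully homomorphic encryption~\cite{Gen09} or pseudorandom correlation generators~\cite{BCGIKS19}. We do not compare with such protocols.

\emph{Offline-online paradigm:}
As in Trident, an offline phase depends on the circuit but not on the inputs, and one party, $P_0$, is idle while the gates are evaluated. Our totals include the offline phase. There is no trusted dealer.

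\emph{Rings:}
We work over $\mathbb{Z}_{2^\ell}$. The bounds hold for machine words and for Boolean circuits ($\ell=1$) alike.

\subsection{Our Contribution}
Table~\ref{tab:cmp} compares the costs. Theorems~\ref{thm:cost} and~\ref{thm:sec} are the formal statements.

\begin{table}[htb]
\centering
\caption{Amortized ring elements per multiplication, summed over all parties. Security is as claimed in each work.}
\label{tab:cmp}
\begin{tabular}{l|c|c|c|l}
\toprule
Ref. & Offline & Online & Total & Security\\
\midrule
Gordon et al.~\cite{GRW18} & 2 & 4 & 6 & abort\\
Trident~\cite{Trident} & 3 & 3 & 6 & fair\\
SWIFT~\cite{SWIFT} & 3 & 3 & 6 & GOD\\
Tetrad~\cite{Tetrad} & 2 & 3 & 5 & GOD\\
Quad~\cite{Quad} & 2 & 3 & 5 & abort\\
Dalskov et al.~\cite{DEN22} & \multicolumn{2}{c|}{--} & 4 & GOD\\
Boyle et al.~\cite{BGIN19} (3PC) & 0 & 3 & 3 & GOD\\
ASTRA~\cite{ASTRA} (3PC) & 1 & 2 & 3 & semi-honest\\
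\midrule
\textbf{This}, every circuit & $1/3$ & $7/3$ & $\mathbf{8/3}$ & GOD\\
\textbf{This}, narrow or batched & $1/2$ & $2$ & $\mathbf{5/2}$ & GOD\\
\bottomrule
\end{tabular}
\end{table}

\smallskip\noindent\textbf{1)} \emph{One offline element for two gates.}
In ASTRA, two parties evaluate a gate by exchanging two elements, after a helper has sent one element offline. We let $P_1$ evaluate some gates with $P_2$ and the others with $P_3$. Each of $P_2,P_3$ knows the masks used in the other's gates. As a result, one element from $P_0$ to $P_1$ serves a gate of each kind. This gives $5/2$ whenever the circuit can be cut into two halves with few values passing between them.

\smallskip\noindent\textbf{2)} \emph{Every circuit below three.}
In a general circuit, every value computed before the cut may be needed after it. Handing these values from $P_2$ to $P_3$ cancels the gain exactly. We choose the masks of the transferred values so that the transfer itself replaces offline messages. With $\MS$ multiplications, we cut after $\MS/3$ of them. Then $\MS/3$ offline elements prepare $2\MS/3$ gates, and $\MS/3$ transferred elements prepare the rest. The total is $2\MS+\MS/3+\MS/3$.

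\smallskip\noindent\textbf{3)} \emph{Guaranteed output delivery.}
All messages are verified together with sublinear communication, and the bounds hold even when a party cheats. Br\"uggemann and Schneider~\cite{BS26} showed that the delayed hash comparisons of Trident and several successors leak information, and repaired them with a joint check. Our check is also joint, and we prove that its verdict can be simulated.

\smallskip
Several ingredients are taken from earlier work. Input sharing is that of Trident. The two-element exchange is a form of the three-party multiplication in~\cite{ASTRA,Quad}. The verification uses the proof system of Boneh et al.~\cite{BBCGI19} in the manner of~\cite{BGIN19}. Handing the computation to an honest party after a dispute follows~\cite{SWIFT,Tetrad}. The closest relative of our first device is the private information retrieval scheme of Sun and Jafar~\cite{SJ19}, where one server's answer cancels the interference in all other answers; see also the high-rate homomorphic secret sharing of Fosli et al.~\cite{FIKW22}. Those results concern the cost of delivering outputs to a client, whereas here every product must be shared again for later gates. We know of no precedent for the second device.

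Our results concern communication, and we report no implementation. The $8/3$ bound requires two parties to solve a linear system of dimension about $\MS/3$ offline, which takes polynomial but not linear time. The $5/2$ bound needs no such step.

\section{Preliminaries and Definitions}
The parties $P_0,P_1,P_2,P_3$ communicate synchronously over private, authenticated channels. A static, rushing adversary controls at most one of them. A missing or malformed message is read as zero. Security with GOD has its usual simulation-based meaning~\cite{Can00}: the ideal functionality collects the inputs and gives the outputs to all four parties, and it cannot be aborted. The security parameter is $\kappa$, and $\R=\mathbb{Z}_{2^\ell}$.

The public circuit $\ckt$ over $\R$ has $\IS$ inputs, $\OS$ outputs, $\MS\ge1$ multiplication gates and multiplicative depth $\DS$. Its size is polynomial in $\kappa$. We call the output of a multiplication gate a \emph{product} and treat the constant $1$ as a public input. After absorbing the linear gates, each operand of a multiplication is a linear form in the inputs and earlier products. Each output is a linear form in the inputs and products.

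\paragraph{Splits}
A \emph{split} partitions the multiplication gates into \emph{early} gates $G_2$ and \emph{late} gates $G_3$. It also specifies $\TS\le\MS$ \emph{crossing values} $\tau=(\tau_1,\dots,\tau_\TS)$, which are linear forms in the inputs and early products. We require that
\begin{itemize}
\item[--] operands of early gates are linear forms in the inputs and earlier early products;
\item[--] operands of late gates are linear forms in the inputs, the $\tau_i$ and earlier late products.
\end{itemize}
These representations are fixed once and for all. Write $\MS_j=|G_j|$.

List the multiplication gates by nondecreasing depth. Every prefix of the list gives a split with $\TS=\MS_2$, by taking the early products as crossing values. The circuit has \emph{width at most $\WS$} if, for some such list, every prefix gives a split with $\TS\le\WS$. For example, suppose that each layer has at most $w$ multiplications and reads only the inputs and the preceding layer. Then the width is at most $2w$.

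\paragraph{Generic Subprotocol}
We use the following known result for small auxiliary computations.

\begin{fact}[\cite{DI05}]\label{fact:gen}
Assume that a pseudorandom generator exists. Four parties can evaluate any Boolean circuit of size $N$, with GOD against one malicious party, in $O(1)$ rounds and with $N\cdot\poly(\kappa)$ bits of communication.
\end{fact}

The broadcast channel used in~\cite{DI05} can be implemented with constant overhead when one of four parties is corrupt~\cite{PSL80}. We write $\Fgen$ for the corresponding ideal functionality. By sequential composition~\cite{Can00}, it suffices to prove security with ideal calls to $\Fgen$. It also provides random strings, as the XOR of contributions from all parties.

\paragraph{Shared Key Setup}
One call to $\Fgen$ produces four keys for a pseudorandom function (PRF), distributed as in~\cite{CDI05,Trident}. Each key defines a \emph{tape} of ring elements. For $j\in\{1,2,3\}$, tape $K_j$ is held by everyone except $P_j$. Tape $K_*$ is held by everyone. Each value drawn from a tape uses a new position.

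\section{Our 4PC Protocol}
Fix a split and an integer $k$ with
\begin{equation}\label{eq:k}
0\le k\le\min\{\MS_3,\ \max\{\TS-\kappa,0\}\}.
\end{equation}
Let $H$ consist of the first $k$ late gates. These gates will be prepared by the transfer of the crossing values. Section~\ref{sec:sem} defines the sharings, Section~\ref{sec:blocks} gives the building blocks, and Section~\ref{sec:stages} assembles them. Section~\ref{sec:god} deals with cheating.

\subsection{Sharing Semantics}\label{sec:sem}
Let $j\in\{2,3\}$, and let $\bar\jmath=5-j$ be the other index. A sharing $\shr{v}_j$ has two masks $s_v,a_{v,j}\in\R$ and is held as follows:
\[
\begin{array}{ll}
P_1: & w_v=v+s_v,\\
P_j: & s_v \text{ and } q_{v,j}=w_v+a_{v,j},\\
P_0,\,P_{\bar\jmath}: & s_v \text{ and } a_{v,j}.
\end{array}
\]
We do not require $P_1$ to know $a_{v,j}$. This freedom is used for the crossing values. The gates of $G_j$ are evaluated on $\shr{\cdot}_j$-sharings.

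\paragraph{Linearity}
Linear forms are evaluated componentwise, without interaction. The constant $1$ has $w=q=1$ and zero masks.

\paragraph{Choice of Masks}
For a product $z$ of $G_j$, the mask $s_z$ is drawn from $K_1$ and $a_{z,j}$ from $K_j$. For an input $x$, the masks $s_x,a_{x,2},a_{x,3}$ are drawn from $K_1,K_2,K_3$ respectively. If $x$ belongs to $P_i$ with $i\ge1$, the mask from $K_i$ is replaced by $0$. Thus the owner of an input knows all three masks.

The vectors $s_\tau$ and $a_{\tau,2}$ follow by linearity. The vector $\alpha=a_{\tau,3}\in\R^\TS$ is chosen offline by $\piSw$ below. All remaining masks follow by linearity.

\subsection{Building Blocks}\label{sec:blocks}
\paragraph{Sharing Protocol}
In $\piSh$, the owner of $x$ sends
\[
m_x=x+s_x+a_{x,2}+a_{x,3}
\]
to each of $P_1,P_2,P_3$ other than itself. These three parties set
\[
w_x=m_x-a_{x,2}-a_{x,3},\qquad q_{x,j}=m_x-a_{x,\bar\jmath}.
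\]
This yields both $\shr{x}_2$ and $\shr{x}_3$.

\paragraph{Multiplication}
For a gate $g\in G_j$ that computes $z=xy$, put
\[
\gamma_g=a_{x,j}\,s_y+a_{y,j}\,s_x .
\]
Both $P_0$ and $P_{\bar\jmath}$ know $\gamma_g$ offline. We say that $g$ is \emph{prepared} if $P_1$ holds $c_g$ and $P_j$ holds $d_g$ with $c_g+d_g=\gamma_g$. Protocol $\piMult$ (Fig.~\ref{fig:mult}) evaluates a prepared gate.

\protobox{$\piMult(g)$, for $g\in G_j$ computing $z=xy$}{
\underline{Online:}
\begin{itemize}
\item[--] $P_1$ sends to $P_j$
\[\mu_g=w_xw_y+c_g+a_{z,j}.\]
\item[--] In the same round, $P_j$ sends to $P_1$
\[\nu_g=-q_{x,j}s_y-q_{y,j}s_x+s_xs_y+d_g+s_z.\]
\item[--] $P_j$ sets $q_{z,j}=\mu_g+\nu_g$.
\item[--] $P_1$ sets $w_z=\mu_g+\nu_g-a_{z,j}$.
\end{itemize}}{Evaluation of a prepared gate.}{fig:mult}

\begin{lemma}\label{lem:mult}
Given $\shr{x}_j$, $\shr{y}_j$ and a prepared gate, $\piMult$ produces $\shr{xy}_j$.
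\end{lemma}
\begin{IEEEproof}
We have $q_{x,j}s_y+q_{y,j}s_x=w_xs_y+w_ys_x+\gamma_g$. In $\mu_g+\nu_g$, the term $\gamma_g$ cancels against $c_g+d_g$. Hence
\begin{align*}
\mu_g+\nu_g&=(w_x-s_x)(w_y-s_y)+s_z+a_{z,j}\\
&=xy+s_z+a_{z,j},
\end{align*}
which is the required value of $q_{z,j}$.
\end{IEEEproof}

\paragraph{Pairing}
Protocol $\piPair$ (Fig.~\ref{fig:pair}) prepares an early gate $g$ and a late gate $h$ with one message. The message contains both $\gamma_g$ and $\gamma_h$. Each of $P_2,P_3$ knows the term that is irrelevant to its own gate and subtracts it.

\protobox{$\piPair(g,h)$, for $g\in G_2$ and $h\in G_3\setminus H$}{
\underline{Offline:}
\begin{itemize}
\item[--] $P_0,P_2,P_3$ draw $r$ from $K_1$.
\item[--] $P_0$ sends $u=\gamma_g+\gamma_h+r$ to $P_1$.
\item[--] $P_1$ sets $c_g=c_h=u$.
\item[--] $P_2$ sets $d_g=-\gamma_h-r$.
\item[--] $P_3$ sets $d_h=-\gamma_g-r$.
\end{itemize}
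One of the two gates may be absent. Its $\gamma$ is then $0$.}{Preparing two gates with one element.}{fig:pair}

By inspection, $c_g+d_g=\gamma_g$ and $c_h+d_h=\gamma_h$. The two gates need not be evaluated at the same time.

\paragraph{Switching}
The late gates need $\shr{\tau}_3$, so $P_3$ must receive $q_{\tau,3}=w_\tau+\alpha$. Once it has done so, $-w_\tau$ and $q_{\tau,3}$ are additive shares of $\alpha$, held by $P_1$ and $P_3$. We would like to use them as shares of $\gamma_H=(\gamma_h)_{h\in H}$. The obstacle is that $\gamma_H$ itself depends on $\alpha$.

Fortunately, the dependence is affine. Let $h\in H$ have operands $x,y$, in which $\tau_i$ has the public coefficients $X_{h,i}$ and $Y_{h,i}$. Then
\begin{equation}\label{eq:affine}
\gamma_H=S\alpha+\beta,\qquad S_{h,i}=X_{h,i}\,s_y+Y_{h,i}\,s_x .
\end{equation}
The $k\times\TS$ matrix $S$ depends only on $K_1$. The vector $\beta$ depends only on $K_1$ and on the masks $a_{\cdot,3}$ of the inputs and late products. In particular, $P_0$ and $P_2$ know both.

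Protocol $\piSw$ (Fig.~\ref{fig:switch}) takes a public random matrix $E$ and solves $E\alpha=\gamma_H+\rho$ for $\alpha$. The matrix $E$ makes the system solvable whatever $S$ is. The random vector $\rho$ keeps the solution hidden from $P_3$.

\protobox{$\piSw$}{
\underline{Offline (no communication):}
\begin{itemize}
\item[--] All parties draw $E\in\R^{k\times\TS}$ from $K_*$.
\item[--] $P_0,P_1,P_2$ draw $\rho\in\R^k$ and $\eta\in\R^\TS$ from $K_3$.
\item[--] $P_0$ and $P_2$ compute a right inverse $B$ of $E-S$ by a fixed deterministic rule, and set
\[\alpha=\eta+B\bigl(\beta+\rho-(E-S)\eta\bigr).\]
If $k=0$, or if no right inverse exists, they set $\alpha=\eta$.
\end{itemize}
\underline{Online:}
\begin{itemize}
\item[--] $P_2$ sends $t=q_{\tau,2}+\alpha$ to $P_3$.
\item[--] $P_3$ sets $q_{\tau,3}=t-a_{\tau,2}$.
\item[--] $P_1$ sets $c_H=-Ew_\tau-\rho$.
\item[--] $P_3$ sets $d_H=Eq_{\tau,3}$.
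\end{itemize}}{Transferring $\TS$ values while preparing $k$ gates.}{fig:switch}

Let $\Bad$ be the event that $k>0$ and $E-S$ has no right inverse. It is determined by $K_1$ and $K_*$.

\begin{lemma}\label{lem:switch}
\begin{enumerate}
\item With uniform tapes, $\Pr[\Bad]\le2^{-\kappa}$.
\item Outside $\Bad$, we have $E\alpha=\gamma_H+\rho$. Given $\shr{\tau}_2$, the protocol produces $\shr{\tau}_3$ and prepares every gate of $H$.
\item Fix all tape entries other than $\rho$ and $\eta$ so that $\Bad$ does not occur. If $\rho,\eta$ are uniform, then $\alpha$ is uniform in $\R^\TS$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
(1) Let $k>0$, so that $k\le\TS-\kappa$. For fixed $S$, the matrix $E-S$ is uniform modulo $2$. Each of the $2^k-1$ nonzero combinations of its rows vanishes modulo $2$ with probability $2^{-\TS}$. So it has rank $k$ modulo $2$, except with probability at most $2^{k-\TS}\le2^{-\kappa}$. In that case some $k\times k$ minor is odd, hence a unit of $\R$. Inverting that submatrix gives a right inverse in polynomial time.

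(2) Since $(E-S)B$ is the identity, $(E-S)\alpha=\beta+\rho$. By~\eqref{eq:affine}, this says $E\alpha=\gamma_H+\rho$. Next, $q_{\tau,3}=q_{\tau,2}-a_{\tau,2}+\alpha=w_\tau+\alpha$. Therefore $c_H+d_H=E\alpha-\rho=\gamma_H$.

(3) The vector $\rho'=\beta+\rho-(E-S)\eta$ is uniform for every value of $\eta$, so it is independent of $\eta$. Hence $\alpha=\eta+B\rho'$ is uniform.
\end{IEEEproof}

\subsection{Stages of our 4PC protocol}\label{sec:stages}
Protocol $\piF$ proceeds as follows.

\paragraph{Offline Phase}
The parties draw their masks and run the offline part of $\piSw$. They match the gates of $G_2$ with those of $G_3\setminus H$ in order, leaving any surplus unmatched. They then run $\max\{\MS_2,\MS_3-k\}$ instances of $\piPair$ in parallel.

\paragraph{Input Sharing}
The parties run $\piSh$ for every input.

\paragraph{Evaluation}
First $P_1,P_2$ evaluate the early gates with $\piMult$, one depth at a time. Then the online part of $\piSw$ is run. Finally $P_1,P_3$ evaluate the late gates in the same way. If $\TS=0$, the early and late gates are evaluated side by side.

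\paragraph{Output Reconstruction}
The parties verify all messages sent so far, as described in Section~\ref{sec:god}. Then, for each output $y$, party $P_1$ sends $w_y$ to the other three, and $P_0$ sends $s_y$ to $P_1$. These messages are verified in turn, and everyone outputs $w_y-s_y$.

\paragraph*{Correctness and Security}
We prove correctness here. The costs are proved in Appendix~\ref{app:cost} and security in Appendix~\ref{app:sec}.

\begin{theorem}[Correctness]\label{thm:corr}
Suppose that the messages of the offline phase, input sharing and evaluation are computed as prescribed, and that $\Bad$ does not occur. Then $w_y-s_y=y$ for every output $y$.
\end{theorem}
\begin{IEEEproof}
Every input is shared in both ways, and $\piPair$ prepares all gates outside $H$. By Lemma~\ref{lem:mult} and induction, the parties hold $\shr{z}_2$ for every early product, and hence $\shr{\tau}_2$. By Lemma~\ref{lem:switch}, they obtain $\shr{\tau}_3$ and the gates of $H$ are prepared. A second induction gives $\shr{z}_3$ for every late product. Thus $w_v=v+s_v$ for all inputs and products, and by linearity for all outputs.
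\end{IEEEproof}

\begin{theorem}[Communication Efficiency]\label{thm:cost}
For a suitable split and a suitable $k$, the offline phase of $\piF$ takes one round, and the following bounds hold in ring elements.
\begin{enumerate}
\item[(a)] For every circuit, the offline phase sends at most $\MS/3+\kappa+2$ elements. The evaluation sends at most $7\MS/3$ elements in at most $\DS+2$ rounds.
\item[(b)] For a circuit of width at most $\WS\le\MS/3$, the offline phase sends at most $(\MS-\WS)/2+\kappa+1$ elements. The evaluation sends at most $2\MS+\WS$ elements in at most $\DS+2$ rounds.
\item[(c)] For a circuit made of two disjoint copies of another circuit, the offline phase sends $\MS/2$ elements. The evaluation sends $2\MS$ elements in $\DS$ rounds.
\end{enumerate}
In each case, input sharing takes one round and at most $3\IS$ elements, and reconstruction takes one round and $4\OS$ elements. Key setup and verification take $O(1)$ rounds and $\sqrt{\MS}\cdot\poly(\kappa,\ell)$ bits. Cheating adds at most two rounds and $3\IS+3\OS$ elements.
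\end{theorem}

The corresponding theorem of Trident has $3\MS$ elements offline and $3\MS$ in the evaluation, in $\DS$ rounds. It lists $3\OS$ for the outputs, but its reconstruction lemma counts one element for each of the four recipients, as we do.

\begin{theorem}[Security]\label{thm:sec}
Assume that a PRF exists. For every split and every $k$ satisfying~\eqref{eq:k}, protocol $\piF$ runs in polynomial time and computes $\ckt$ with GOD against a static, malicious adversary that corrupts one party.
\end{theorem}

\subsection{Achieving Guaranteed Output Delivery}\label{sec:god}
The \emph{record} of $P_i$ lists the entries of $K_1,K_2,K_3$ that it uses and the ring elements that it has sent or received in the stages above. For $i\in\{0,2\}$, it also lists the entries of $\alpha$. Every entry of a record is known to some other party, and we fix one such party as its \emph{witness}. For a tape entry, this is another holder of the tape. For a message, it is the other endpoint. For $\alpha$, it is the other one of $P_0,P_2$.

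Every mask, every $w$, every $q$ and every $c$ that a party uses is an affine form in its record. The coefficients depend only on $\ckt$, the split and $E$, so all parties know them. (An input owner among $P_1,P_2,P_3$ uses as $m_x$ the first copy that it sent.) Correct behaviour of $P_i$ is therefore expressed by the following \emph{constraints} of degree at most two in its record:
\begin{itemize}
\item[--] for each of its inputs, the copies of $m_x$ that it sent are equal;
\item[--] each message $u$, $\mu_g$, $\nu_g$ or $t$ that it sent equals the expression in Figs.~\ref{fig:mult}--\ref{fig:switch}, with $\gamma$ and $d$ expanded.
\end{itemize}
The constraint for $u$ contains at most four products of affine forms, that for $\mu_g$ one, that for $\nu_g$ at most five, and that for $t$ none. So each party's constraints contain at most $5\MS$ products. The inversion in $\piSw$ does not have to be verified, because the witness computes $\alpha$ on its own.

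Protocol $\piCh$ (Appendix~\ref{app:check}) verifies the constraints of all four parties. It gives everyone the same verdict: either $\acc$, or a pair of parties that contains the corrupt one. In the second case, let $\Ptp$ be the party of smallest index outside the pair. This party is honest. The check is run twice.

\emph{Before reconstruction}, it is run on the constraints above. If it returns a pair, everyone sends their inputs to $\Ptp$, who evaluates $\ckt$ and distributes the outputs.

\emph{After reconstruction}, it is run on the linear constraints stating that the messages $w_y$ and $s_y$ were correct. By now the adversary may know the outputs, so it must not be allowed to change its input. If the check returns a pair, $\Ptp$ therefore recovers the inputs from their sharings. For each input $x$, it lacks only one of $m_x,s_x,a_{x,2},a_{x,3}$. The other three parties send it that value, and it takes the majority. It then evaluates $\ckt$ and distributes the outputs.

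As in~\cite{SWIFT,Tetrad}, an honest party may thus see the inputs after cheating has been detected. The standard definition of security permits this.

\section{Conclusion}
With one corruption among four parties, a PRF suffices to evaluate every circuit with $8/3$ ring elements per multiplication, and narrow or batched circuits with $5/2$. Appendix~\ref{app:cost} shows that two correlations per offline element is the most that four parties can obtain from ideal shared tapes. That is a statement about preprocessing alone, and we prove no lower bound for circuit evaluation. It remains open whether $5/2$ can be reached for every circuit, and whether $8/3$ can be reached without solving a linear system.

\appendices
\section{Building Blocks}\label{app:check}
This appendix gives $\piCh$. It is the square-root proof system of~\cite{BBCGI19}, with the final test performed inside $\Fgen$.

\paragraph{Extension Ring}
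Let $n=\lceil\sqrt{5\MS}\,\rceil$. In either check, a party has at most $J=2\MS+2\IS+3\OS$ constraints. Put $\delta=\kappa+\lceil\log_2(J+2n)\rceil$. Let $\GR=\R[Z]/(\varphi)$, where $\varphi$ is monic of degree $\delta$ and irreducible modulo $2$. Let $\Xi\subset\GR$ be the set of the $2^\delta$ elements with coefficients in $\{0,1\}$.

The difference of two distinct elements of $\Xi$ is nonzero modulo $2$, so it is a unit. Vandermonde matrices on distinct points of $\Xi$ are therefore invertible. Hence we can interpolate on $\Xi$, and a nonzero polynomial of degree $d$ over $\GR$ has at most $d$ roots in $\Xi$. Fix distinct points $e_1,\dots,e_n\in\Xi$.

\paragraph{Combining the Constraints}
Write the constraints of $P_i$ as $F_1=\dots=F_J=0$, padding with zeros. They contain at most $n^2$ products. So for $\theta\in\Xi$ we can write
\begin{equation}\label{eq:comb}
\sum_{p=1}^J\theta^pF_p=C+\sum_{a,b=1}^nA_{ab}B_{ab},
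\end{equation}
where $C,A_{ab},B_{ab}$ are public affine forms over $\GR$ in the record of $P_i$. Let $A_a(X)$ and $B_a(X)$ be the polynomials of degree less than $n$ with $A_a(e_b)=A_{ab}$ and $B_a(e_b)=B_{ab}$. Define
\[
\pi(X)=\sum_{a=1}^nA_a(X)B_a(X).
\]

For public $\zeta\in\Xi$, the values $A_a(\zeta)$ and $B_a(\zeta)$ are again affine forms in the record. Any such form is a sum of three \emph{parts}, one for each $j\ne i$. The $j$-part collects the terms whose entries are witnessed by $P_j$, and the constant term goes to the smallest $j$. Both $P_i$ and $P_j$ can compute the $j$-part. The protocol appears in Fig.~\ref{fig:check}.

\protobox{$\piCh$, run for all four provers $P_i$ in parallel}{
\begin{enumerate}
\item $\Fgen$ gives everyone a uniform $\theta\in\Xi$.
\item $P_i$ computes $\pi$ and splits it into three uniform additive shares $\pi^{(j)}$, $j\ne i$, of degree at most $2n-2$. It sends $\pi^{(j)}$ to $P_j$.
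\item $\Fgen$ gives everyone a uniform $\zeta\in\Xi$.
\item Let $U_{ij}$ consist of $\pi^{(j)}$ and the $j$-parts of $C$ and of all $A_a(\zeta),B_a(\zeta)$. Each of $P_i,P_j$ inputs its own copy of $U_{ij}$ to $\Fgen$.
\item $\Fgen$ announces one verdict.
\begin{itemize}
\item[--] If the two copies of some $U_{ij}$ differ, it announces the first such pair $\{P_i,P_j\}$.
\item[--] Otherwise, for each $i$, it adds the three tuples $U_{ij}$ to get $\pi^*,C,A_a(\zeta),B_a(\zeta)$, and tests
\[
C+\sum_b\pi^*(e_b)=0,\qquad \pi^*(\zeta)=\sum_aA_a(\zeta)B_a(\zeta).
\]
For the first $i$ that fails, it announces $\{P_i,P_{i+1\bmod4}\}$.
\item[--] If no test fails, it announces $\acc$.
\end{itemize}
\end{enumerate}}{Joint verification of all constraints.}{fig:check}

\begin{lemma}\label{lem:check}
Protocol $\piCh$ has the following properties, given ideal calls to $\Fgen$.
\begin{enumerate}
\item Any announced pair contains a corrupt party.
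\item If the corrupt party's record, as held by its witnesses, violates a constraint, then the verdict is $\acc$ with probability at most $2^{-\kappa}$.
\item The check, including its verdict, can be simulated perfectly from the corrupt party's earlier view and the messages it sends.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
(1) Two honest parties hold the same copy of $U_{ij}$. Suppose that all copies agree and $P_i$ is honest. Then the sums are the values computed by $P_i$, so $\pi^*=\pi$ and the second test holds. The record of $P_i$ satisfies its constraints whatever it received, so the first test holds by~\eqref{eq:comb}.

(2) All witnesses of the corrupt prover are honest, and their entries are fixed before $\theta$ is drawn. Evaluate all forms on these entries. The left side of~\eqref{eq:comb} is a nonzero polynomial in $\theta$ of degree at most $J$, so it vanishes with probability at most $J/2^\delta$. Suppose that it does not vanish. If $\pi^*=\pi$, the first test fails. Otherwise $\pi^*-\pi$ is a nonzero polynomial of degree at most $2n-2$ that is fixed before $\zeta$ is drawn. The second test then holds with probability at most $2n/2^\delta$. Finally, $(J+2n)/2^\delta\le2^{-\kappa}$.

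(3) Let $P_\chi$ be corrupt. Before the verdict, it receives $\theta$, $\zeta$ and one share from each honest prover. These are uniform and independent of everything earlier.

An honest party's copy of $U_{i\chi}$ or $U_{\chi j}$ depends only on $\theta,\zeta$, on a proof share sent to or by $P_\chi$, and on record entries that it has in common with $P_\chi$. Those entries are messages to or from $P_\chi$, or functions of its keys. So the simulator can compute these copies. It can therefore perform every comparison involving $P_\chi$, and both tests for the prover $P_\chi$. By the proof of (1), the other comparisons succeed, and the tests for honest provers succeed whenever they are reached. This determines the verdict.
\end{IEEEproof}

\section{Analysis of our 4PC protocol}\label{app:cost}
\begin{lemma}[Communication]\label{lem:cost}
For a given split and $k$, the offline phase takes one round and $\max\{\MS_2,\MS_3-k\}$ elements, and the evaluation takes $2\MS+\TS$ elements. Each run of $\piCh$ takes $O(1)$ rounds and $\sqrt{\MS}\cdot\poly(\kappa,\ell)$ bits.
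\end{lemma}
\begin{IEEEproof}
Each instance of $\piPair$ sends one element, each instance of $\piMult$ sends two, and $\piSw$ sends $\TS$.

In $\piCh$, the proof shares consist of $O(n)$ elements of $\GR$. Each has $\ell\delta$ bits, and $\delta=O(\kappa)$. The sum $\sum_b\pi^*(e_b)$ is a public linear form in the $2n-1$ coefficients of $\pi^*$. So the verdict is computed with $O(n)$ operations in $\GR$, and hence by a Boolean circuit of size $n\cdot\poly(\kappa,\ell)$. Now apply Fact~\ref{fact:gen}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:cost}]
We apply Lemma~\ref{lem:cost}. In (a) and (b), the early gates are a prefix of the list ordered by depth. At most one depth then contains both early and late gates. Counting one round for $\piSw$, the evaluation takes at most $\DS+2$ rounds.

(a) Take $\MS_2=\TS=\lfloor\MS/3\rfloor$ and $k=\max\{\TS-\kappa,0\}$, which satisfies~\eqref{eq:k}. Then $2\MS+\TS\le7\MS/3$. Also $\MS_2\le\MS/3$ and
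\[
\MS_3-k\le\MS-2\TS+\kappa\le\MS/3+\kappa+2 .
\]

(b) Take $\MS_2=\lfloor(\MS-\WS)/2\rfloor$ and $\TS=\WS$, padding $\tau$ with zeros if needed. Take $k=\max\{\WS-\kappa,0\}$, which is at most $\MS_3$. Then
\[
\MS_3-k\le\frac{\MS+\WS+1}{2}-\WS+\kappa\le\frac{\MS-\WS}{2}+\kappa+1 .
\]

(c) Let $G_2$ and $G_3$ be the two copies, and take $\TS=k=0$. The copies are evaluated side by side in $\DS$ rounds.

The costs of input sharing and reconstruction are immediate. Key setup costs $\poly(\kappa)$ bits by Fact~\ref{fact:gen}, and there are at most two checks. If a check returns a pair, $\Ptp$ receives at most $3\IS$ elements in one round and sends $3\OS$ in the next, and the protocol ends.
\end{IEEEproof}

In case (b) one may instead take $\MS_2=\lfloor\MS/2\rfloor$ and $k=0$. No linear system is then solved. The offline phase and the evaluation together send at most $\lceil5\MS/2\rceil+\WS$ elements, which is still $(5/2+o(1))\MS$ when $\WS=o(\MS)$.

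\paragraph*{The Limit of Pairing}
An \emph{oblivious linear evaluation (OLE) correlation} gives $(a,c)$ to one party and $(b,d)$ to another, uniformly distributed subject to $c+d=ab$. Let $X,X'$ be the two parties' lists of such pairs, and let $V,V'$ be their views. The correlations are \emph{private} if $V\to X\to X'$ and $V'\to X'\to X$ are Markov chains.

Run $\piPair$ on uniform tapes, with each $\gamma$ replaced by a single product of fresh masks. It then yields one private correlation for $\{P_1,P_2\}$ and one for $\{P_1,P_3\}$. The next lemma shows that this rate is optimal. Its proof uses the monotone technique of Wolf and Wullschleger~\cite{WW05}.

\begin{lemma}
Let every subset of the four parties share an independent uniform tape. Suppose that a protocol with fixed message lengths sends $L$ bits and gives each pair $\{P_i,P_j\}$ a list of $n_{ij}$ independent private OLE correlations over $\R$. Then $\sum_{i<j}n_{ij}\le2L/\ell$.
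\end{lemma}
\begin{IEEEproof}
Let $V_i$ be the current view of $P_i$. Let $Z_{ij}$ consist of the tapes that $P_i,P_j$ both hold and the messages between them. Put $\Phi_{ij}=I(V_i;V_j\mid Z_{ij})$, which is initially $0$.

A message between $P_i$ and $P_j$ is a function of the sender's view, so by the chain rule it does not increase $\Phi_{ij}$. A message of $b$ bits from a third party to one of them increases $\Phi_{ij}$ by at most $b$. Each message is of this second kind for exactly two pairs. So $\sum_{i<j}\Phi_{ij}\le2L$ at the end.

Fix a pair, with outputs $X,X'$. Since $Z_{ij}$ is a function of either view, privacy shows that its law given $(X,X')$ depends only on $X$, and also only on $X'$. The bipartite support graph of $(X,X')$ is connected. Indeed, in vector notation, every $(a,c)$ is adjacent to $(0,-c)$, and both $(0,c)$ and $(a,a+c)$ are adjacent to $(\mathbf 1,-c)$. Hence $Z_{ij}$ is independent of $(X,X')$, and
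\[
\Phi_{ij}\ge I(X;X'\mid Z_{ij})=I(X;X')=n_{ij}\ell .
\]
Summing over the pairs gives the claim.
\end{IEEEproof}

\section{Security of our Constructions}\label{app:sec}
Let $P_\chi$ be the corrupt party. We work with ideal calls to $\Fgen$. If $\chi\ne0$, we replace the tape $K_\chi$, whose key the adversary does not have, by a uniform tape. By PRF security, this changes the experiment negligibly.

The other tapes remain PRF outputs. The event $\Bad$ can be decided efficiently from the tapes, and the adversary has no influence on the keys. So by Lemma~\ref{lem:switch} and PRF security, $\Pr[\Bad]$ is still negligible.

We first show that the adversary learns nothing before the first check, even if it sends wrong messages.

\begin{lemma}\label{lem:view}
Fix the honest inputs. Consider the adversary's view of the offline phase, input sharing and evaluation. It is within statistical distance $\Pr[\Bad]$ of the view in which every element sent to $P_\chi$ is replaced by an independent uniform element of $\R$.
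\end{lemma}
\begin{IEEEproof}
Party $P_0$ receives nothing in these stages, so let $\chi\ge1$. Fix the adversary's coins and keys. Its messages are then functions of what it has received. In each case we write every received element as a new uniform pad plus a function of earlier messages and earlier pads. The claim follows by induction over the messages.

\smallskip
\emph{Corrupt $P_2$.} The hidden tape is $K_2$. Party $P_2$ receives $m_x$ for the inputs of others, padded by $a_{x,2}$. It also receives
\[
\mu_g=w_xw_y+(\gamma_g+\gamma_h+r)+a_{z,2}
\]
for each early gate $g$, where $h$ is the gate paired with $g$.

The values $r$ and $\gamma_h$ do not depend on $K_2$, since $\alpha$ is a function of $K_1,K_3,K_*$. The values $w_x,w_y,\gamma_g$ depend only on the fixed data, on earlier messages to and from $P_2$, and on the masks $a_{\cdot,2}$ of inputs and earlier products. Thus $a_{z,2}$ is a new pad.

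\smallskip
\emph{Corrupt $P_3$.} The hidden tape is $K_3$. The event $\Bad$ is determined by the fixed keys, and we assume that it does not occur. By Lemma~\ref{lem:switch}(3), the masks $a_{x,3}$ of the other parties' inputs, the vector $\alpha$ and the masks $a_{z,3}$ of the late products are jointly uniform. We use them as pads in this order.

First, $P_3$ receives $m_x$ for the inputs of others, padded by $a_{x,3}$.

Next, it receives $t=q_{\tau,2}+\alpha$. The early gates are prepared and evaluated by honest parties, so $c_g+d_g=\gamma_g$ for each of them. The values $w_z$ and $q_{z,2}$ depend on $c_g,d_g$ only through this sum. Hence $w_\tau$ and $q_{\tau,2}$ are determined by $K_1$, $K_2$, the messages of input sharing and the input masks. This holds even if $P_3$ shared its own inputs inconsistently. Thus $\alpha$ is a new pad.

Finally, it receives $\mu_h=w_xw_y+c_h+a_{z,3}$ for each late gate $h$. If $h\notin H$, then $c_h=\gamma_h+\gamma_g+r$, where $\gamma_g$ and $r$ are fixed. If $h\in H$, substituting $\rho=E\alpha-\gamma_H$ gives
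\[
c_h=\gamma_h-\bigl(E(w_\tau+\alpha)\bigr)_h .
\]
In both cases, $c_h$, $w_x$ and $w_y$ involve only the fixed data, earlier messages, the input masks, $\alpha$ and the masks of earlier late products. Thus $a_{z,3}$ is a new pad.

\smallskip
\emph{Corrupt $P_1$.} The hidden tape is $K_1$. Define $\hat w_{v,j}=q_{v,j}-a_{v,j}$ from the values held by the honest parties. This is a function of the view of $P_1$:
\begin{itemize}
\item[--] for an input, it equals $m_x-a_{x,2}-a_{x,3}$, where $m_x$ is the copy held by $P_j$, which $P_1$ either sent or also received;
\item[--] for a product of $G_j$, it equals $\mu_g+\nu_g-a_{z,j}$;
\item[--] for the crossing values, $\hat w_{\tau,3}=\hat w_{\tau,2}$.
\end{itemize}

Put $\hat c_g=u$ if $g$ is prepared by the message $u$, and put $\hat c_H=-E\hat w_{\tau,3}-\rho$. These are also functions of the view of $P_1$. Outside $\Bad$, we have $d_g=\gamma_g-\hat c_g$ for every gate; for the gates of $H$ this follows from $E\alpha=\gamma_H+\rho$. So the message of $P_j$ equals
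\begin{equation}\label{eq:nu}
\nu_g=-\hat w_{x,j}s_y-\hat w_{y,j}s_x+s_xs_y-\hat c_g+s_z .
\end{equation}
Modify the experiment so that $\nu_g$ is given by~\eqref{eq:nu} even when $\Bad$ occurs. This changes the view by at most $\Pr[\Bad]$.

Each offline message $u$ has its own pad $r$. So these messages are jointly uniform and independent of all the masks $s$. In the modified experiment, the pads $r$ affect later messages only through the values $u$. Next, each $m_x$ received by $P_1$ is padded by $s_x$. Finally, in~\eqref{eq:nu} the masks $s_x,s_y$ involve only inputs and earlier products, so $s_z$ is a new pad.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:sec}]
All steps run in polynomial time. If no party is corrupt, the claim follows from Theorem~\ref{thm:corr} and Lemma~\ref{lem:check}(1). Otherwise the simulator works as follows.
\begin{enumerate}
\item It gives $P_\chi$ uniform keys. During the offline phase, input sharing and evaluation, it sends a uniform element for every element due to $P_\chi$.
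\item It simulates the first check by Lemma~\ref{lem:check}(3).
\item If the verdict is a pair, it takes the inputs that $P_\chi$ sends to $\Ptp$ and submits them to the ideal functionality. It returns the outputs on behalf of $\Ptp$ and stops.
\item If the verdict is $\acc$, it extracts each input of $P_\chi$ as $m_x-s_x-a_{x,2}-a_{x,3}$, using the first copy of $m_x$ sent. It submits these inputs and learns the outputs.
\item For each output $y$, it sends $y+s_y$ on behalf of $P_1$ if $\chi\ne1$. If $\chi=1$, it sends $w_y-y$ on behalf of $P_0$, where $w_y$ is computed from the record of $P_1$.
\item It simulates the second check. If the verdict is a pair, it sends the outputs on behalf of $\Ptp$.
\end{enumerate}

Consider a real execution. Exclude $\Bad$, and exclude the event that a check accepts although $P_\chi$ violated one of its constraints. By Lemma~\ref{lem:check}(2), the excluded events have probability at most $\Pr[\Bad]+2\cdot2^{-\kappa}$. We show that the execution then continues from the first check exactly as in steps 2--6, and that the honest parties output the ideal values.

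If the first check returns a pair, then $\Ptp$ is honest by Lemma~\ref{lem:check}(1). It evaluates $\ckt$ on the honest inputs and on the inputs sent by $P_\chi$. This matches step 3.

If the first check accepts, the record of $P_\chi$ satisfies its constraints. By induction over the rounds, its messages are those of an honest party holding the extracted inputs. By Theorem~\ref{thm:corr}, $w_y=y+s_y$ for the ideal outputs $y$. So the reconstruction messages sent to $P_\chi$ are those of step 5.

If the second check accepts, all reconstruction messages were correct, and the honest parties output the ideal values. If it returns a pair, then $\Ptp$ is honest. For each input, at least two of the three copies of its missing value come from honest parties. These copies agree, because the first check ensured that the copies of $m_x$ are equal. So $\Ptp$ recovers the honest inputs and the extracted inputs, and it distributes the same outputs. This matches step 6.

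Thus, up to the excluded events, the real execution is obtained by applying steps 2--6 to the adversary's real view before the first check. The ideal execution applies the same steps to the view produced in step 1. By Lemma~\ref{lem:view}, these two views are within distance $\Pr[\Bad]$ for every choice of honest inputs. The joint distributions of the adversary's view and the honest outputs therefore differ by at most $2\Pr[\Bad]+2\cdot2^{-\kappa}$, which is negligible. Restoring the tape $K_\chi$ and replacing $\Fgen$ by the protocol of Fact~\ref{fact:gen} completes the proof.
\end{IEEEproof}

\end{document}
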